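# Sum-Channel Inversion and the Limits of Common-Pilot Aggregation in Line-of-Sight Massive MIMO

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the random orthogonalization method for federated learning (FL), $K$ clients send one common pilot and then their uncoded updates to a base station with $M$ antennas. The normalized aggregation error has an interference floor of order $K/M$. We ask how much a better receiver can gain from the same transmissions. Under i.i.d. Rayleigh fading with $K\le M$, no receiver lowers the order of this floor. Under line-of-sight propagation, the floor can be removed by a single linear projection, which we call *sum-channel inversion*. We consider complex updates, a uniform linear array, independent uniform directions, and circularly symmetric gains that have a bounded continuous density on an annulus. For $2\le K\le M$ and $\mathsf{SNR}\ge1$, every receiver has worst-case normalized error at least a constant times $\mathsf{SNR}^{-1}+(K/M)\,\mathsf{SNR}^{-1/4}$. At high SNR, inversion attains this bound up to a logarithmic loss in SNR, provided that $K/M$ stays a fixed margin below $1/2$ and $(K/M)\log\mathsf{SNR}$ is bounded. For every fixed $2\le K\le\lceil M/2\rceil$, the minimax error is $\mathsf{SNR}^{-1/4+o(1)}$, whereas knowledge of all individual channels gives at most $\mathsf{SNR}^{-1/2+o(1)}$. We also give the resulting FL convergence bound for smooth, strongly convex losses.

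## I. Introduction

The uplink limits the number of clients that can take part in a round of federated learning (FL) [1]. Over-the-air computation lets all clients transmit at once, but its standard form requires each of them to invert its own channel [2].

Wei, Shen, Yang and Poor [3] avoid this requirement by *random orthogonalization*. All $K$ clients send the same pilot, so the base station (BS) observes only the sum of their channels. It then correlates the received updates with this sum. Channel hardening and favorable propagation make the result accurate when the number $M$ of antennas is large. The remaining interference has relative variance of order $K/M$ at every signal-to-noise ratio (SNR), and it adds a term $H^2/M$ to their convergence bound, where $H$ bounds the gradients.

The analysis in [3] assumes Rayleigh fading and a perfect estimate of the sum channel, and names millimeter-wave cells as a natural application. The extended version [4, Remark 2] observes that line-of-sight (LoS) channels have the same two asymptotic properties [5], so the method applies to them as well.

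This paper keeps the transmissions of [3], includes the pilot noise, and optimizes over all receivers. The two propagation models turn out to have different limits. For Rayleigh fading with $K\le M$, the floor is unavoidable (Proposition 1). For LoS channels we prove the following, where items 2 and 3 use the random model of Assumption 1.

1. **Exact aggregation.** We arrange the sum channel as a Hankel matrix and use its pseudoinverse in place of its conjugate. Without noise, this returns the exact sum whenever $K\le\lceil M/2\rceil$ and the directions are distinct. No receiver does so for all such LoS channels when $K$ is larger (Theorem 1).
2. **A fourth-root lower bound.** For $2\le K\le M$ and $\mathsf{SNR}\ge1$, every receiver has worst-case normalized error $\Omega(\mathsf{SNR}^{-1}+(K/M)\mathsf{SNR}^{-1/4})$. This includes nonlinear receivers that process all data slots jointly (Theorem 2).
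3. **Attainability.** Thresholded inversion attains the exponent $1/4$ for all fixed $2\le K\le\lceil M/2\rceil$. If $K/M$ stays a fixed margin below $1/2$, its high-SNR error decays polynomially in $\mathsf{SNR}/\log(M\,\mathsf{SNR})$, uniformly in $K$ and $M$. If in addition $(K/M)\log\mathsf{SNR}$ is bounded, it matches item 2 up to a logarithmic loss in SNR (Theorem 3).

Combining with the conjugate sum channel goes back to Amiri et al. [6], and it remains the receiver in recent work such as [7]. Becirovic et al. [8] improve on it by using orthogonal pilots. Razavikia et al. [9] apply sparse spectral estimation to over-the-air FL, in order to handle timing offsets. We know of no earlier work that removes the floor for this protocol or determines its optimal dependence on the SNR.

The factorization behind item 1 is the classical one used in the matrix pencil method [10], and that item is an easy consequence of it. The main difficulty is noise. Stability results for super-resolution assume separated directions [11] or a prescribed cluster structure [12], and Liu and Zhang [13] give worst-case resolution limits in which two sources already require a square root of the noise level. Randomly placed clients satisfy no separation condition, and we need the mean error over all their configurations. We obtain it from a leave-one-out identity and a small-ball estimate for random Vandermonde matrices. The latter starts from Lagrange polynomials, as in Tucci and Whiting [14], and uses a kernel construction of Ingham [15].

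Section II describes the model and Section III the receiver. Section IV proves the lower bounds, the error bound and the convergence bound. Section V concludes.

## II. System Model

### A. FL Model

The server minimizes $f=\frac1K\sum_{k=1}^Kf_k$, where client $k$ holds $f_k$ and $K\ge2$. In each round the server broadcasts the model without error, and each client computes an update. As suggested in [3], pairs of real parameters are stacked into complex symbols. Client $k$ thus holds $\mathbf x_k\in\mathbb C^d$ with $\|\mathbf x_k\|^2\le d$, and the server needs $\mathbf S=\sum_k\mathbf x_k$.

### B. Communication Model

The BS has $M\ge3$ antennas. It receives one pilot slot and $d$ data slots:

$$
\mathbf y_0=\sum_k\mathbf h_k+\mathbf n_0,\qquad \mathbf y_\ell=\sum_k\mathbf h_kx_{k,\ell}+\mathbf n_\ell,\quad \ell=1,\dots,d. \tag{1}
$$

The noise vectors are i.i.d. $\mathcal{CN}(0,\sigma^2\mathbf I)$. We write $\mathsf{SNR}=1/\sigma^2$ and call $\rho=K/M$ the load. The response of a uniform linear array is

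$$
\mathbf a(\theta)=M^{-1/2}\big(e^{2\pi i m\theta}\big)_{m=0}^{M-1}.
$$

**Assumption 1 (LoS channels).** *We have $\mathbf h_k=c_k\mathbf a(\theta_k)$, with all $c_k$ and $\theta_k$ independent. Each $\theta_k$ is uniform on $\mathbb R/\mathbb Z$. The gains $c_k$ have a common circularly symmetric density $\varphi$, which is bounded and supported in $\frac12\le|c|\le2$. Moreover, $\varphi\ge\varphi_0>0$ on some disc with center $c_*$ and radius $2r$, where $0<r\le1$.*

This is the uniform random LoS model of [5] with a residual power-control error. Any circularly symmetric density that is continuous on the annulus qualifies.

A receiver is any measurable function $\hat{\mathbf S}$ of $\mathbf y_0,\dots,\mathbf y_d$. Its normalized mean squared error, and the minimax error, are

$$
\mathsf{NMSE}(\hat{\mathbf S})=\sup_{\|\mathbf x_k\|^2\le d}\frac{\mathbb E\|\hat{\mathbf S}-\mathbf S\|^2}{Kd+\|\mathbf S\|^2},\qquad R^*=\inf_{\hat{\mathbf S}}\mathsf{NMSE}(\hat{\mathbf S}). \tag{2}
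$$

The expectation is over channels and noise. The term $Kd$ is the energy of a sum of uncorrelated unit-power updates, and it keeps the ratio meaningful when the updates cancel.

Random orthogonalization uses $\hat S_\ell=\mathbf y_0^H\mathbf y_\ell$. Under Assumption 1 we have $\mathbb E|\mathbf a(\theta_j)^H\mathbf a(\theta_k)|^2=1/M$ for $j\ne k$. Its interference term therefore has variance

$$
(\mathbb E|c_1|^2)^2\,\frac{K-1}{M}\sum_k|x_{k,\ell}|^2,
$$

which is the same floor as for Rayleigh fading.

Logarithms are natural. Constants $C,c_0>0$ may change between occurrences. They depend only on $\varphi$ and, where it appears, on the load margin $\delta$.

## III. Sum-Channel Inversion

Let $N=\lceil M/2\rceil$. For $\mathbf y\in\mathbb C^M$, define the Hankel matrix

$$
\mathcal T(\mathbf y)=\frac{\sqrt M}{N}\,[\,y_{p+q}\,]_{p,q=0}^{N-1}.
$$

The receiver has three steps.

**(1) Uplink channel summation.** The BS forms $\mathbf A=\mathcal T(\mathbf y_0)$ and its singular value decomposition $\mathbf A=\sum_j\lambda_j\mathbf u_j\mathbf u_j'^H$.

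**(2) Inversion.** It computes

$$
\mathbf G=\sum_{j:\ \lambda_j>2\tau}\lambda_j^{-1}\mathbf u_j'\mathbf u_j^H,\qquad \tau=4\sigma\sqrt{\log(M/\sigma)}. \tag{3}
$$

For $\sigma=0$ we set $\tau=0$, so that $\mathbf G=\mathbf A^\dagger$.

**(3) Receiver computation.** It outputs

$$
\hat S_\ell=\operatorname{tr}\big(\mathbf G\,\mathcal T(\mathbf y_\ell)\big)=\mathbf v^T\mathbf y_\ell,\qquad v_m=\frac{\sqrt M}{N}\sum_{p+q=m}G_{qp}. \tag{4}
$$

Each data slot still needs only one linear projection. The additional cost is one $N\times N$ decomposition per round. No direction or gain is estimated.

**Rank-one channels.** Let $\mathbf b_k=N^{-1/2}(e^{2\pi ip\theta_k})_{p=0}^{N-1}$. Then $\mathcal T(\mathbf h_k)=c_k\mathbf b_k\mathbf b_k^T$. With $\mathbf B=[\mathbf b_1,\dots,\mathbf b_K]$ and $\mathbf C=\operatorname{diag}(c_k)$,

$$
\mathbf A=\mathbf B\mathbf C\mathbf B^T+\mathbf E,\qquad \mathbf E=\mathcal T(\mathbf n_0).
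$$

**Aggregation weights.** The update of client $k$ enters (4) with weight

$$
\alpha_k=\mathbf v^T\mathbf h_k=c_k\mathbf b_k^T\mathbf G\mathbf b_k .
$$

Aggregation is free of interference when all these weights equal one.

**Theorem 1 (Noiseless aggregation).** *Let $\sigma=0$. If $K\le N$, then (4) returns $\mathbf S$ for all distinct directions, all nonzero gains and all updates. If $K>N$, no receiver has this property.*

*Proof.* For $K\le N$ the Vandermonde matrix $\mathbf B$ has full column rank. Hence $\mathbf G=(\mathbf B^T)^\dagger\mathbf C^{-1}\mathbf B^\dagger$, so $\mathbf B^T\mathbf G\mathbf B=\mathbf C^{-1}$ and every $\alpha_k=1$.

If $K>N$, then $2K\ge M+2$. Take $2K$ distinct directions. Any $M$ of their responses are linearly independent. The space of linear relations among all $2K$ responses therefore has dimension at least two, and it contains a vector $(c_j)$ with no zero entry. Choose a second relation $(c_j\xi_j)$ with $\xi$ nonconstant and $|\xi_j|\le1$.

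Split the indices into halves $J$ and $J^c$. The clients with directions, gains and symbols $(\theta_j,c_j,\xi_j)_{j\in J}$ produce the same signals (1) as the clients $(\theta_j,-c_j,\xi_j)_{j\in J^c}$. Since $\xi$ is nonconstant, some split has $\sum_J\xi_j\ne\sum_{J^c}\xi_j$. ∎

*Remark 1.* The noiseless identity needs only that the channels can be arranged as rank-one matrices whose left factors are linearly independent and whose right factors are linearly independent. In that generality the sum channel need not determine the individual channels. Also, the nonzero eigenvalues of $\mathbf G\mathcal T(\mathbf y_\ell)$ are the nonzero symbols $x_{k,\ell}$. So in this setting the common pilot does not hide the individual symbols from the server.

## IV. Performance Analysis

We first bound the error of all receivers from below. We then bound the error of (4) from above and apply the result to FL.

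### A. Lower Bounds

We use the Bretagnolle–Huber inequality [16, Lemma 2.6]: if $\mathrm{KL}(P\|Q)\le1$, then $\int\min(dP,dQ)\ge1/(2e)$. It implies that, for any estimator $\hat\xi$ and any complex numbers $\xi,\xi'$,

$$
\mathbb E_P|\hat\xi-\xi|^2+\mathbb E_Q|\hat\xi-\xi'|^2\ge\frac{|\xi-\xi'|^2}{4e}. \tag{5}
$$

In particular, (5) applies to two laws $\mathcal{CN}(\cdot,\sigma^2\mathbf I)$ whose means are at distance at most $\sigma$.

The following elementary bound shows that the floor in the model of [3] is of the optimal order.

**Proposition 1 (Rayleigh fading).** *If the $\mathbf h_k$ are i.i.d. $\mathcal{CN}(0,\mathbf I/M)$ and $2\le K\le M$, then $R^*\ge c_0\rho$ at every SNR, with $c_0$ absolute.*

*Proof.* Consider the two inputs

$$
x_{k,\ell}=\pm\frac1{4\sqrt M}+\frac12e^{2\pi ik/K}\quad\text{for all }\ell,
$$

and remove all noise. The receiver sees $\mathbf h_s=\sum_k\mathbf h_k$ and $\pm\mathbf h_s/(4\sqrt M)+\mathbf z$. Here $\mathbf z\sim\mathcal{CN}(0,\frac K{4M}\mathbf I)$ is independent of $\mathbf h_s$, because the roots of unity sum to zero. The divergence between the two laws is $\mathbb E\|\mathbf h_s\|^2/K=1$. The two sums differ by $K/(2\sqrt M)$ in each coordinate, and both satisfy $\|\mathbf S\|^2\le Kd$. Now apply (5) to each coordinate. ∎

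For LoS channels, the obstacle is a pair of clients whose directions differ by less than about $\sqrt\sigma/M$. The pilot reveals their total gain, but not how it is divided between them.

**Theorem 2 (LoS lower bound).** *Under Assumption 1, for $2\le K\le M$, $0<\sigma\le1$ and every $d$,*

$$
R^*\ge c_0\big(\sigma^2+\rho\sqrt\sigma\big)=c_0\Big(\mathsf{SNR}^{-1}+\frac KM\,\mathsf{SNR}^{-1/4}\Big). \tag{6}
$$

*Proof.* Call the first $K_1=\lfloor K/2\rfloor$ clients active. An active client sends $x_{k,\ell}=\xi_k$ in all data slots, where the $\xi_k$ are independent and uniform on the unit disc. The other clients send the pilot and then zeros. We call them silent.

Put $g_k=c_k\xi_k$, and give the receiver

$$
O=\big(\mathbf y_0,(\theta_k,g_k)_{k\le K_1}\big).
$$

The data slots can be simulated from $O$, so this can only help.

*Reduction to one client.* The phases of the $g_k$ are independent and uniform. They are also independent of the moduli $|g_k|$, the channels and $\mathbf n_0$. Hence

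$$
\xi_k-\mathbb E[\xi_k\mid O]=g_k\big(c_k^{-1}-\mathbb E[c_k^{-1}\mid O]\big)
$$

is the phase factor of $g_k$ times a variable independent of all these phases. These errors are therefore uncorrelated across $k$. The Bayes risk for each coordinate of $\mathbf S$ is thus at least $K_1e_1$, where $e_1$ is the minimum mean squared error for $\xi_1$ given $O$.

Since $K_1\ge K/3$ and $\mathbb E[Kd+\|\mathbf S\|^2]\le2Kd$, we obtain $R^*\ge e_1/6$.

*Nearby clients.* Let $\omega=\sqrt\sigma/(11M)$. For each silent client $j$, let $\mathcal E_j$ be the event that $j$ is the only silent client within circular distance $2\omega$ of $\theta_1$. These events are disjoint.

Fix $j$. Condition on $\theta_1$ and on all variables of the clients other than $1$ and $j$. With probability at least $1-4\omega K\ge1/2$, none of the other silent clients lies within $2\omega$ of $\theta_1$. Assume that this is the case.

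The remaining parameters are $\pi=(g_1,c_1,c_j,\Delta)$, where $\Delta=\theta_j-\theta_1$. Their density is $\varphi(c_1)\varphi(c_j)$ times the uniform density of $g_1$ on the disc of radius $|c_1|$. It is at least a positive constant on

$$
W'=\{|g_1|\le\tfrac12,\ \ |c_1-c_*|\le2r,\ \ |c_j-c_*|\le2r,\ \ |\Delta|\le2\omega\}.
$$

On this set $\mathcal E_j$ occurs. Define the subset

$$
W=\{\tfrac14\le|g_1|\le\tfrac12,\ \ |c_1-c_*|\le r,\ \ |c_j-c_*|\le r,\ \ |\Delta|\le\omega\}.
$$

With $q=1+r/2$, let

$$
\Phi(g_1,c_1,c_j,\Delta)=\big(g_1,\ c_1+(1-q^{-1})c_j,\ q^{-1}c_j,\ q\Delta\big).
$$

This linear bijection has Jacobian $1/q$ and maps $W$ into $W'$. It changes the mean of $\mathbf y_0$ by

$$
q^{-1}c_j\big[\mathbf a(\theta_1+q\Delta)-\mathbf a(\theta_1)\big]-c_j\big[\mathbf a(\theta_1+\Delta)-\mathbf a(\theta_1)\big].
$$

The first-order terms in $\Delta$ cancel. As $\|\mathbf a''\|\le(2\pi M)^2$, the change has norm at most $(1+q)(2\pi M\omega)^2\le\sigma$. The rest of $O$ is unchanged.

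On the other hand, $c_1$ moves by at least $r/6$, so the target $\xi_1=g_1/c_1$ moves by at least $r/96$. By (5), the risks of any estimator at a point of $W$ and at its image under $\Phi$ add up to at least a positive constant.

Integrate over $W$, whose volume is a constant times $\omega$, and change variables in the second risk. The event $\mathcal E_j$ then contributes at least $c_0\omega$ to $e_1$. Summing over the at least $K/2$ silent clients gives $e_1\ge c_0\rho\sqrt\sigma$.

*Noise term.* Condition on all parameters except $(g_1,c_1)$, and repeat the argument with the translation $c_1\mapsto c_1+r\sigma$. The pilot mean moves by at most $\sigma$, and the target moves by at least $r\sigma/16$. Hence $e_1\ge c_0\sigma^2$. ∎

*Remark 2.* The proof uses only the noise in the pilot. Repeating the common pilot $P$ times replaces $\sigma$ in (6) by $\sigma/\sqrt P$, which lowers the second term only by the factor $P^{1/4}$.

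### B. Aggregation Error

For a linear projection $\hat S_\ell=\mathbf v^T\mathbf y_\ell$ with weights $\alpha_k=\mathbf v^T\mathbf h_k$, define

$$
\varepsilon_1=\mathbb E|\alpha_1-1|^2,\qquad \varepsilon_2=\frac{\sigma^2}{K}\mathbb E\|\mathbf v\|^2,\qquad \varepsilon=\varepsilon_1+\varepsilon_2 .
$$

**Lemma 1 (Exchangeable weights).** *Suppose that the $\alpha_k$ are exchangeable and that $(\mathbf v,\mathbf h_1,\dots,\mathbf h_K)$ is independent of $\mathbf n_1,\dots,\mathbf n_d$. Let $\alpha_{\rm av}=\frac1K\sum_k\alpha_k$. For fixed updates, $\hat{\mathbf S}=\alpha_{\rm av}\mathbf S+\mathbf Z$, where $\mathbb E\mathbf Z=\mathbb E[\bar\alpha_{\rm av}\mathbf Z]=0$ and*

$$
\mathbb E\|\mathbf Z\|^2\le2\varepsilon_1\sum_k\|\mathbf x_k\|^2+\varepsilon_2Kd .
$$

*In particular, $\mathsf{NMSE}\le2\varepsilon$.*

*Proof.* The vector $\mathbf Z$ is $\sum_k(\alpha_k-1)(\mathbf x_k-\mathbf S/K)$ plus projected noise of energy $\varepsilon_2Kd$. The two orthogonality relations hold because $\mathbb E\alpha_k$ and $\mathbb E[\bar\alpha_{\rm av}\alpha_k]$ do not depend on $k$.

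The second-moment matrix of $(\alpha_k-1)_k$ is positive semidefinite with trace $K\varepsilon_1$. By exchangeability it acts as a scalar on vectors whose entries sum to zero. That scalar is at most $K\varepsilon_1/(K-1)\le2\varepsilon_1$. Finally, $\mathbb E|\alpha_{\rm av}-1|^2\le\varepsilon_1$. ∎

Lemma 1 applies whenever $\mathbf v$ is a function of $\mathbf y_0$. For such receivers, $\varepsilon$ is exactly the error per client and coordinate when the symbols are uncorrelated and have unit power. Thus (6) also bounds this more familiar error measure from below.

The next lemma describes how one client changes a regularized inverse. For a complex symmetric matrix $\mathbf A$, a unit vector $\mathbf b$ and $\tau>0$, put

$$
\gamma(\mathbf A)=\mathbf b^T\mathbf A^H(\mathbf A\mathbf A^H+\tau^2\mathbf I)^{-1}\mathbf b,\qquad \beta(\mathbf A)=\tau\,\mathbf b^H(\mathbf A\mathbf A^H+\tau^2\mathbf I)^{-1}\mathbf b .
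$$

**Lemma 2 (Leave-one-out identity).** *Let $\mathbf A=\mathbf A'+c\,\mathbf b\mathbf b^T$ with $\mathbf A'$ complex symmetric. Write $\gamma,\beta$ for the values at $\mathbf A$ and $\gamma',\beta'$ for those at $\mathbf A'$. Let $Q=|1+c\gamma'|^2+|c|^2\beta'^2$. Then*

$$
1-c\gamma=\frac{\overline{1+c\gamma'}}{Q},\qquad |1-c\,\mathbf b^T\mathbf G\mathbf b|^2\le\frac5Q, \tag{7}
$$

*where $\mathbf G$ is the inverse of $\mathbf A$ thresholded at $2\tau$ as in (3).*

*Proof.* We use the standard Hermitian dilation. Set

$$
\mathcal A=\begin{pmatrix}0&\mathbf A\\ \mathbf A^H&0\end{pmatrix},\qquad \mathbf U=\begin{pmatrix}\mathbf b&0\\0&\bar{\mathbf b}\end{pmatrix},\qquad \mathcal C=\begin{pmatrix}0&c\\ \bar c&0\end{pmatrix},
$$

so that $\mathcal A=\mathcal A'+\mathbf U\mathcal C\mathbf U^H$. Symmetry of $\mathbf A$ gives $\tau\,\mathbf b^T(\mathbf A^H\mathbf A+\tau^2\mathbf I)^{-1}\bar{\mathbf b}=\beta$. Therefore

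$$
\boldsymbol\Gamma:=\mathbf U^H(\mathcal A-i\tau\mathbf I)^{-1}\mathbf U=\begin{pmatrix}i\beta&\bar\gamma\\ \gamma&i\beta\end{pmatrix},
$$

and likewise for $\boldsymbol\Gamma'$.

The resolvent identity gives $\boldsymbol\Gamma=\boldsymbol\Gamma'-\boldsymbol\Gamma'\mathcal C\boldsymbol\Gamma$, and hence $\mathbf I-\boldsymbol\Gamma\mathcal C=(\mathbf I+\boldsymbol\Gamma'\mathcal C)^{-1}$. Comparing the $(2,2)$ entries proves the first formula in (7). Comparing determinants gives

$$
|1-c\gamma|^2+|c|^2\beta^2=1/Q .
$$

For every $\lambda\ge0$, with the first term read as zero for $\lambda\le2\tau$,

$$
\Big|\frac{\mathbf 1\{\lambda>2\tau\}}{\lambda}-\frac{\lambda}{\lambda^2+\tau^2}\Big|\le\frac{2\tau}{\lambda^2+\tau^2}.
$$

Expanding in singular vectors and applying Cauchy–Schwarz yields $|\mathbf b^T\mathbf G\mathbf b-\gamma|\le2\beta$. Thus

$$
|1-c\,\mathbf b^T\mathbf G\mathbf b|\le|1-c\gamma|+2|c|\beta\le\sqrt{5/Q}. \qquad∎
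$$

The error of (4) can now be controlled by one geometric quantity,

$$
D=\operatorname{dist}\big(\mathbf b_1,\operatorname{span}\{\mathbf b_2,\dots,\mathbf b_K\}\big).
$$

**Lemma 3 (From distance to error).** *Let Assumption 1 hold, with $K\le N$, $0<\sigma\le1$ and $\tau\le1$. Suppose that $\mathbb P(D\le u)\le C_*u^s$ for $0<u\le\frac12$, where $0<s\le1$. Then the receiver (4) satisfies*

$$
\varepsilon\le C\big(\tau^2+C_*\tau^{s/2}/s\big).
$$

*Proof.* Let $F=\mathbb E\log(1+16\tau^2/D^4)$. We show that $\varepsilon\le CF+\sigma^2$ and then bound $F$. Note that $\sigma\le\tau$. By Cauchy–Schwarz in (4), $\|\mathbf v\|^2\le2\|\mathbf G\|_F^2$.

*Large pilot noise.* Up to the factor $\sqrt M/N$, the matrix $\mathbf E$ is a submatrix of $[(\mathbf n_0)_{(p+q)\bmod M}]_{p,q=0}^{M-1}$. The singular values of that matrix are the moduli of the discrete Fourier coefficients of $\mathbf n_0$, each of which is $\mathcal{CN}(0,M\sigma^2)$. So the event $\mathcal G=\{\|\mathbf E\|\le\tau\}$ fails with probability at most

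$$
Me^{-\tau^2/(4\sigma^2)}=\sigma^4/M^3 .
$$

We always have $\|\mathbf G\|\le1/(2\tau)$. This gives $|\alpha_1-1|^2\le4/\sigma^2$ and $\sigma^2\|\mathbf v\|^2\le M$. The complement of $\mathcal G$ therefore contributes at most $\sigma^2$ to $\varepsilon$.

*Interference.* Apply Lemma 2 with $\mathbf b=\mathbf b_1$ and $c=c_1$. Let $\mathbf u$ be the unit vector along the component of $\mathbf b_1$ orthogonal to the other $\mathbf b_k$. Then $\mathbf A'^H\mathbf u=\mathbf E^H\mathbf u$. On $\mathcal G$, Cauchy–Schwarz gives

$$
D^2=|\mathbf u^H\mathbf b_1|^2\le\big(\|\mathbf E^H\mathbf u\|^2+\tau^2\big)\frac{\beta'}{\tau}\le2\tau\beta'. \tag{8}
$$

The variable $1/c_1$ has a bounded density supported in the disc of radius $2$. It is independent of $\gamma'$, $\beta'$, $D$ and $\mathcal G$. On $\mathcal G$, averaging (7) over it and using (8) gives

$$
\mathbb E_{c_1}|\alpha_1-1|^2\le C\int_{|\zeta|\le2}\frac{d^2\zeta}{|\zeta+\gamma'|^2+\beta'^2}\le C\pi\log\Big(1+\frac4{\beta'^2}\Big)\le C\pi\log\Big(1+\frac{16\tau^2}{D^4}\Big).
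$$

The middle step holds because the integral is largest when $\gamma'=0$. So $\mathcal G$ contributes at most $CF$ to $\varepsilon_1$.

*Noise amplification.* Let $\lambda_j^0$ be the singular values of $\mathbf A_0=\mathbf B\mathbf C\mathbf B^T$. List both sets of singular values in decreasing order. On $\mathcal G$ we have $|\lambda_j-\lambda_j^0|\le\tau$. Every $\lambda_j>2\tau$ therefore has $j\le K$ and $(\lambda_j^0)^2+\tau^2\le\frac52\lambda_j^2$. Hence

$$
\sigma^2\|\mathbf v\|^2\le5\sum_{j\le K}\frac{\tau^2}{(\lambda_j^0)^2+\tau^2}=5\sum_{k=1}^K\big(1-c_k\gamma_k(\mathbf A_0)\big), \tag{9}
$$

where $\gamma_k$ denotes $\gamma$ with $\mathbf b=\mathbf b_k$. The equality follows by computing $\operatorname{tr}\big(\mathbf A_0^H(\mathbf A_0\mathbf A_0^H+\tau^2\mathbf I)^{-1}\mathbf A_0\big)$ in two ways.

Apply Lemma 2 to $\mathbf A_0$ and client $1$. Put $b=|c_1|\beta'$ and $q=|c_1\gamma'|^2+b^2$. The first formula in (7) gives

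$$
\operatorname{Re}(1-c_1\gamma_1)=\frac12+\frac{1-q}{2Q}.
$$

The average of $1/Q$ over the uniform phase of $c_1$ is $((q-1)^2+4b^2)^{-1/2}$. The phase average of $\operatorname{Re}(1-c_1\gamma_1)$ is thus

$$
\frac12-\frac{q-1}{2\sqrt{(q-1)^2+4b^2}}\le\frac1{1+b^2},
$$

because the left side decreases in $q$ and $q\ge b^2$.

Inequality (8) also holds with $\mathbf E=0$, so $b\ge D^2/(4\tau)$. It follows that $1/(1+b^2)\le\log(1+16\tau^2/D^4)$. By (9) and symmetry among the clients, $\mathcal G$ contributes at most $5F$ to $\varepsilon_2$.

*The bound on $F$.* The event $D>1/2$ contributes at most $256\tau^2$. The derivative of $\log(1+16\tau^2/u^4)$ has modulus at most $\min(4/u,\,64\tau^2/u^5)$. The event $D\le1/2$ therefore contributes at most

$$
C_*\int_0^\infty\min\Big(\frac4u,\frac{64\tau^2}{u^5}\Big)u^s\,du\le\frac{11\,C_*\tau^{s/2}}s. \qquad∎
$$

It remains to estimate the lower tail of $D$. The factor $\rho$ in part (a) is needed to match (6).

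**Lemma 4 (Small-ball estimate).** *Let the directions be independent and uniform.*

*(a) For each $\delta\in(0,1)$ there is a constant $C$ such that, if $2\le K\le(1-\delta)M/2$,*

$$
\mathbb P(D\le u)\le C\rho\,u^{1/(1+C\rho)},\qquad 0<u\le\tfrac12 .
$$

*(b) For fixed $2\le K\le N$ and every $s\in(0,1)$, we have $\mathbb ED^{-s}<\infty$.*

*Proof.* By rotation, take $\theta_1=0$. Let $\kappa$ be any polynomial of degree at most $N-K$ with $\kappa(1)=1$, and put

$$
p(\zeta)=\kappa(\zeta)\prod_{j=2}^K\frac{\zeta-e^{2\pi i\theta_j}}{1-e^{2\pi i\theta_j}} .
$$

Its coefficient vector $\mathbf p\in\mathbb C^N$ satisfies $\mathbf p^T\mathbf b_j=0$ for $j\ge2$ and $\mathbf p^T\mathbf b_1=N^{-1/2}$. Hence $D^{-2}\le N\|\mathbf p\|^2$. Parseval's identity on the $N$-th roots of unity gives

$$
D^{-2}\le1+\sum_{0<|m|\le N/2}|\kappa(e^{2\pi im/N})|^2\,R(m/N)^2, \tag{10}
$$

where

$$
R(t)=\prod_{j=2}^K|X_j|,\qquad X_j=\cos\pi t-\cot(\pi\theta_j)\sin\pi t .
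$$

*Moments.* Fix $0<|t|\le1/2$. The $X_j$ are i.i.d. Cauchy variables, whose law is the harmonic measure of the upper half-plane at $e^{i\pi|t|}$. Apply the Poisson formula to the real parts of $\log(-i\zeta)$, $\log(1-ia\zeta)$ and $(-i\zeta)^s$, where $a>0$ and $0<s<1$. This gives

$$
\mathbb E\log|X_j|=0,\qquad \mathbb E\log(1+a^2X_j^2)=\log\big(1+a^2+2a\sin\pi|t|\big), \tag{11}
$$

$$
\mathbb E|X_j|^s=\cos(\pi st)+\tan\frac{\pi s}2\,\sin(\pi s|t|)\le\exp\Big(\frac{\pi^2|t|s^2}{2(1-s)}\Big). \tag{12}
$$

The last step uses $\cos(\pi s/2)\ge1-s$.

For (b), take $\kappa=1$. Then (10) gives $D^{-s}\le1+\sum_mR(m/N)^s$, which has finite mean by (12).

*A tail bound for $R(t)$.* Let $\nu=\pi^2(K-1)|t|$. Fix $Y\ge4$ and put $\psi(x)=\log(1+x^2/Y^2)$. By (11), for $x>0$,

$$
\mathbb E\psi(x|X_j|)-\psi(x)\le2\pi|t|\,\frac{x/Y}{1+x^2/Y^2}\le2\pi|t|\,(x/Y)^s .
$$

Telescoping over the $K-1$ factors and using (12), we obtain

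$$
\mathbb E\psi(R(t))-\psi(1)\le\nu\,Y^{-s}\exp\Big(\frac{\nu s^2}{2(1-s)}\Big). \tag{13}
$$

The function $\psi$ is convex in $\log x$. Subtracting its tangent at $x=1$ gives

$$
\chi(x)=\psi(x)-\psi(1)-\frac{2\log x}{1+Y^2},
$$

which is nonnegative, and increasing for $x\ge1$. Moreover,

$$
\chi(Y)\ge\log2-\frac{1+2\log Y}{Y^2}\ge\frac13 .
$$

Since $\mathbb E\log R(t)=0$, the left side of (13) equals $\mathbb E\chi(R(t))$. So $\mathbb P(R(t)\ge Y)$ is at most three times the right side of (13).

For $z\ge2$, choose $\log Y=z+\sqrt{2\nu z}$ and $s=\sqrt z/(\sqrt z+\sqrt{\nu/2})$. The result is

$$
\mathbb P\big(\log R(t)\ge z+\sqrt{2\nu z}\,\big)\le3\nu e^{-z}. \tag{14}
$$

At $t=m/N$ we have $\nu\le20\rho|m|$. Apply (14) there with $z+3\log|m|$ in place of $z$, and sum over $m$. Put $J=\lceil\rho z\rceil$. Except on an event of probability at most $200\rho e^{-z}$, all $m$ in (10) satisfy

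$$
\log R(m/N)\le z+\sqrt{40J|m|}+3\log|m|+\sqrt{120|m|\log|m|}. \tag{15}
$$

*Choice of $\kappa$.* Following Ingham's construction, let $\Lambda=\delta N/J$ and $m_j=\lceil\Lambda j^{-3/2}/3\rceil$. Define

$$
\kappa(\zeta)=\prod_{j\ge1}\Big(\frac{1+\zeta+\dots+\zeta^{m_j-1}}{m_j}\Big)^{J}.
$$

Only finitely many factors differ from one. Since $\sum_jj^{-3/2}<3$, the degree is at most $J\Lambda=\delta N\le N-K$.

At $\zeta=e^{2\pi it}$, the $j$-th fraction has modulus at most $\min(1,1/(2m_j|t|))$. This is below $1/e$ whenever $j\le(\Lambda|t|/5)^{2/3}$. With $a=(\delta/5)^{2/3}$, it follows that

$$
\log|\kappa(e^{2\pi im/N})|\le J-aJ^{1/3}|m|^{2/3}. \tag{16}
$$

By Young's inequality,

$$
\sqrt{40J|m|}=\sqrt{40}\,\big(J^{1/3}|m|^{2/3}\big)^{3/4}J^{1/4}\le\frac a2J^{1/3}|m|^{2/3}+CJ .
$$

Adding (15) and (16), the logarithm of $|\kappa|R$ at the $m$-th point is at most

$$
z+CJ-\frac a2|m|^{2/3}+3\log|m|+\sqrt{120|m|\log|m|}.
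$$

The negative term makes the sum in (10) converge, uniformly in $N$. As $J\le1+\rho z$, we conclude that

$$
\mathbb P\big(D^{-1}>Ce^{(1+C\rho)z}\big)\le200\rho e^{-z}\qquad(z\ge2).
$$

This proves (a) for $u$ below a constant $u_0>0$ that depends only on $\delta$.

For the remaining values of $u$, note that $\mathbb E\,\mathbf b_1\mathbf b_1^H=\mathbf I/N$ when $\theta_1$ is uniform. Hence $\mathbb E(1-D^2)=(K-1)/N\le2\rho$. Markov's inequality gives $\mathbb P(D\le1/2)\le8\rho/3$, which proves (a) for $u_0\le u\le1/2$ after enlarging $C$. ∎

**Theorem 3 (Error of sum-channel inversion).** *Let Assumption 1 hold, and let $d$ be arbitrary.*

*(a) Suppose that $2\le K\le(1-\delta)M/2$, $0<\sigma\le1$ and $\tau=4\sigma\sqrt{\log(M/\sigma)}\le1$. Then the receiver (4) satisfies*

$$
\mathsf{NMSE}\le2\varepsilon\le C\big(\tau^2+\rho\,\tau^{1/(2+C\rho)}\big). \tag{17}
$$

*If also $\rho\log(1/\sigma)\le C_1$, then, with $C$ now depending on $C_1$ as well,*

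$$
c_0\big(\sigma^2+\rho\sqrt\sigma\big)\le R^*\le\mathsf{NMSE}\le C\big(\tau^2+\rho\sqrt\tau\big). \tag{18}
$$

*(b) For fixed $M$ and $2\le K\le\lceil M/2\rceil$, as $\mathsf{SNR}\to\infty$,*

$$
R^*=\mathsf{SNR}^{-1/4+o(1)},
$$

*and (4) attains this exponent.*

*Proof.* Lemmas 1, 3 and 4(a) give (17). The exponent in (17) differs from $1/2$ by $O(\rho)$, and $\sigma\le\tau\le1$. So replacing it by $1/2$ costs a bounded factor when $\rho\log(1/\sigma)\le C_1$. Together with Theorem 2, this gives (18).

For (b), Lemma 4(b) and Markov's inequality allow every $s<1$ in Lemma 3. Hence $\mathsf{NMSE}\le\sigma^{1/2-o(1)}$. Theorem 2 gives the matching lower bound. ∎

In the interference-limited range $\tau\le\rho^{2/3}$, the two sides of (18) differ by a factor $O(\log^{1/4}(M/\sigma))$. Relative to random orthogonalization, the interference is reduced from order $K/M$ to order $(K/M)\sqrt\tau$.

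*Remark 3 (The cost of a common pilot).* Suppose that the BS knows $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$ and uses the linear MMSE combiner. Then

$$
\varepsilon=\frac1K\,\mathbb E\,\mathbf 1^T(\mathbf I+\mathbf H^H\mathbf H/\sigma^2)^{-1}\mathbf 1 .
$$

The off-diagonal entries have mean zero by phase symmetry. The first diagonal entry is at most $\sigma^2/(\sigma^2+D^2/8)$, because $\mathbf h_1$ is at squared distance at least $|c_1|^2(N/M)D^2$ from the span of the other channels. For fixed $K\le N$, Lemmas 1 and 4(b) then give $\mathsf{NMSE}\le\mathsf{SNR}^{-1/2+o(1)}$. To reach the same small error, the common pilot therefore needs asymptotically at least twice the SNR in decibels.

*Remark 4 (Other sparse channels).* Suppose that each channel is $P^{-1/2}$ times a sum of $P$ independent paths satisfying Assumption 1. Treat each path as a client and divide the output by $P$. Then (17) and its hypotheses apply with $K$ replaced by $KP$ and $\sigma$ by $\sigma\sqrt P$.

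For gains of modulus exactly one, each client can multiply its pilot and data by a private factor, uniform on $\frac12\le|c|\le1$. Assumption 1 then holds for the effective gains, and so does (17). Theorem 2 does not cover multipath channels or undithered unit-modulus gains.

### C. Convergence Analysis

As in [3], each client takes one gradient step per round. We identify $\mathbb R^{2d}$ with $\mathbb C^d$. Channels and noise are independent across rounds and independent of the mini-batches.

**Assumption 2 (Smoothness and convexity).** *The loss $f$ is $L$-smooth and $\mu$-strongly convex. Its minimizer $\mathbf w^*$ lies in a closed convex set $\mathcal W$.*

**Assumption 3 (Stochastic gradients).** *At each $\mathbf w\in\mathcal W$, the clients' stochastic gradients $\mathbf g_k$ are independent and unbiased. Their variances are at most $\varsigma^2$, and $\mathbb E\|\mathbf g_k\|^2\le H^2$.*

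Client $k$ sends $\mathbf x_k=\sqrt d\,\mathbf g_k/H$, which meets the power constraint on average. Let $\alpha_*=\mathbb E\alpha_1$, a constant that can be computed offline from the channel law. Starting from $\mathbf w_0\in\mathcal W$, the server sets

$$
\hat{\mathbf g}=\frac{H\hat{\mathbf S}}{\alpha_*K\sqrt d},\qquad \mathbf w_{t+1}=\Pi_{\mathcal W}(\mathbf w_t-\eta_t\hat{\mathbf g}).
$$

**Theorem 4 (Convergence for sum-channel inversion).** *Let Assumptions 1–3 hold and suppose that $\varepsilon\le1/4$. Take $t_0=4L/\mu$ and $\eta_t=2/(\mu(t+t_0))$. Then*

$$
\mathbb Ef(\mathbf w_t)-f(\mathbf w^*)\le\frac L{2(t+t_0)}\Big[\frac{4B}{\mu^2}+t_0\|\mathbf w_0-\mathbf w^*\|^2\Big],\qquad B=\frac{(1+4\varepsilon)\varsigma^2+8\varepsilon H^2}{K}.
$$

*Proof.* We have $|\alpha_*|\ge1/2$ and $\mathbb E|\alpha_{\rm av}|^2\le|\alpha_*|^2+\varepsilon$. Apply Lemma 1 conditionally on the gradients. Given $\mathbf w_t$, it shows that $\hat{\mathbf g}$ is unbiased and that

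$$
\mathbb E\|\hat{\mathbf g}\|^2\le(1+4\varepsilon)\Big(\|\nabla f(\mathbf w_t)\|^2+\frac{\varsigma^2}K\Big)+\frac{8\varepsilon H^2}K\le2\|\nabla f(\mathbf w_t)\|^2+B .
$$

The rest is the usual SGD recursion; see, for example, [17]. We have $\|\nabla f(\mathbf w)\|^2\le L\langle\nabla f(\mathbf w),\mathbf w-\mathbf w^*\rangle$ and $\eta_t\le1/(2L)$. With strong convexity and the nonexpansive projection, $a_t=\mathbb E\|\mathbf w_t-\mathbf w^*\|^2$ therefore satisfies

$$
a_{t+1}\le(1-\mu\eta_t)a_t+\eta_t^2B .
$$

Induction gives $a_t\le\max(4B/\mu^2,\,t_0a_0)/(t+t_0)$. Smoothness completes the proof. ∎

Under the hypotheses of Theorem 3(a), the channel adds at most

$$
C\Big(\frac{H^2}{M}\,\tau^{1/(2+C\rho)}+\frac{H^2}{K}\,\tau^2\Big)
$$

to the ideal value $\varsigma^2/K$ of $B$. The counterpart of the interference term $H^2/M$ in [3] thus vanishes as the SNR grows, for a fixed array and a single pilot.

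## V. Conclusion

Channel hardening and favorable propagation explain the error of random orthogonalization, but they do not determine the best error that its transmissions allow. For Rayleigh fading with $K\le M$, the floor of order $K/M$ is unavoidable. For the LoS model of Assumption 1, inverting the sum channel removes it, and the optimal SNR exponent is exactly $1/4$ for every fixed $2\le K\le\lceil M/2\rceil$.

Three questions remain open. We have not closed the logarithmic gap in (18). We do not know whether the dependence of the exponent in (17) on the load is necessary. Finally, the converse in Theorem 1 concerns worst-case channels, so the optimal exponent for random channels with $K>\lceil M/2\rceil$ is undetermined.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

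[2] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[3] X. Wei, C. Shen, J. Yang, and H. V. Poor, "Random orthogonalization for federated learning in massive MIMO systems," IEEE ICC, 2022, arXiv:2201.12490.

[4] X. Wei, C. Shen, J. Yang, and H. V. Poor, extended version of [3], arXiv:2210.09881.

[5] H. Q. Ngo, E. G. Larsson, and T. L. Marzetta, "Aspects of favorable propagation in massive MIMO," EUSIPCO, 2014.

[6] M. M. Amiri, T. M. Duman, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Blind federated edge learning," *IEEE Trans. Wireless Commun.*, 2021, arXiv:2010.10030.

[7] L. Qiao et al., "MD-AirComp+: Adaptive quantization for blind massive digital over-the-air computation," arXiv:2602.18332.

[8] E. Becirovic, Z. Chen, and E. G. Larsson, "Optimal MIMO combining for blind federated edge learning with gradient sparsification," arXiv:2203.12957.

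[9] S. Razavikia et al., "Blind asynchronous over-the-air federated edge learning," arXiv:2210.17469.

[10] Y. Hua and T. K. Sarkar, "Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise," *IEEE Trans. Acoust., Speech, Signal Process.*, 1990.

[11] A. Moitra, "Super-resolution, extremal functions and the condition number of Vandermonde matrices," STOC, 2015, arXiv:1408.1681.

[12] D. Batenkov, G. Goldman, and Y. Yomdin, "Super-resolution of near-colliding point sources," arXiv:1904.09186.

[13] P. Liu and H. Zhang, "A theory of computational resolution limit for line spectral estimation," *IEEE Trans. Inf. Theory*, 2021.

[14] G. H. Tucci and P. A. Whiting, "Asymptotic behavior of the maximum and minimum singular value of random Vandermonde matrices," arXiv:1202.3184.

[15] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, 1934.

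[16] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[17] X. Li, K. Huang, W. Yang, S. Wang, and Z. Zhang, "On the convergence of FedAvg on non-IID data," ICLR, 2020.
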